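# The two-sample empirical likelihood as a one-sample empirical likelihood: free convolution and phi-divergence test statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two samples of equal size can be paired and analysed as one, but the outcome depends on the pairing. We ask whether the empirical likelihood for a difference of means is *exactly* the one-sample empirical likelihood for the mean of some distribution. For univariate data it always is, and the distribution is a free convolution of the two empirical distributions. We find the exact range of this identity, which contains the 95% confidence interval once each sample has twelve observations. The two-sample and one-sample phi-divergence statistics are ordered whenever $x\phi''(x)$ is convex or concave, and they always coincide only for mixtures of the likelihood ratio and Pearson statistics. In dimension $k$, every data set admits such a distribution if and only if $k\le 3$.

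**AMS Subject Classification:** 62G15, 62G10, 46L54.

**Keywords and phrases:** Empirical likelihood, Phi-divergence test statistics, Two-sample problem, Free convolution, Radon transform.

## 1 Introduction

The empirical likelihood of Owen (1988, 2001) was developed for the mean of one population and later adapted to a difference of two means; see Jing (1995), Liu et al. (2008) and Wu and Tsao (2013). The two theories run in parallel, and there are several devices for passing from two samples to one. Wu and Yan (2012) pool transformed observations, at the price of an additional constraint. Jing et al. (2009) use jackknife pseudo-values, which changes the statistic. Balakrishnan et al. (2016, Remark 4) observe that samples of equal size may be regarded as one bivariate sample, so that the theory of Balakrishnan et al. (2015) applies. This requires an arbitrary pairing. We ask whether there is a reduction that adds no constraint and changes nothing.

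Let $x_1,\dots,x_m$ and $y_1,\dots,y_n$ be samples in $\mathbb R^k$, let $N=m+n$ and $\hat\delta=\bar y-\bar x$. For a trial value $\delta$, let $\tilde p,\tilde q$ maximize $\prod p_i\prod q_j$ over probability vectors with $\sum q_jy_j-\sum p_ix_i=\delta$. We call $\delta$ *feasible* if the maximum is positive. The maximizer is then characterized by the constraints and
$$\frac1{m\tilde p_i}=1+\lambda_1^T(x_i-\mu),\qquad \frac1{n\tilde q_j}=1+\lambda_2^T(y_j-\mu-\delta),\qquad m\lambda_1+n\lambda_2=0,\tag{1}$$
where $\mu=\sum\tilde p_ix_i$. The log-likelihood ratio statistic is $\ell(\delta)=-2\sum\log m\tilde p_i-2\sum\log n\tilde q_j$.

Let $\phi\in C^2(0,\infty)$ be convex, with $\phi(1)=0$ and $\phi''(1)>0$, and put $f(w)=\phi(w)/w$. The empirical phi-divergence statistic of Balakrishnan et al. (2016) is
$$T_\phi(\delta)=\frac2{\phi''(1)}\Big\{\sum_i f\Big(\frac1{m\tilde p_i}\Big)+\sum_j f\Big(\frac1{n\tilde q_j}\Big)\Big\}.\tag{2}$$
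The power divergences $\phi_\gamma$, with $\phi_\gamma''(x)=x^{\gamma-1}$, give statistics $T_\gamma$. Here $T_0=\ell$, and $T_1$ is the Pearson statistic.

The one-sample versions make sense for any compactly supported distribution $H$. With $Z\sim H$, let
$$L_H(\delta)=\sup_\lambda E\log\{1+\lambda^T(Z-\delta)\},\tag{3}$$
over those $\lambda$ for which the argument is positive on the support of $H$. When the supremum is attained at $\lambda$, and $s>0$ is given, put
$$T^H_\phi(\delta)=\frac{2s}{\phi''(1)}\,Ef\big(1+\lambda^T(Z-\delta)\big).\tag{4}$$
If $H$ is the empirical distribution of $s$ observations, then $2sL_H$ and $T_\phi^H$ are the usual one-sample statistics. We say that $H$ is **equivalent to the two samples, with size $s$,** if $2sL_H=\ell$ in a neighbourhood of $\hat\delta$.

Whether such an $H$ exists turns out to be a question about Voiculescu's free convolution. We have not found this connection in the empirical likelihood literature. The underlying Legendre duality is known from spherical integrals (Guionnet and Maïda, 2005), and a related variational formula appears in Arizmendi and Johnston (2023). Once the connection is made, univariate existence follows quickly from known theorems.

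The other two main results need new arguments. Theorem 6 resembles the superadditivity of absolute moments of independent centred variables (Cox and Kemperman, 1983). The nearest result we know for free convolution is Heinävaara's comparison with classical convolution, which is a different inequality. Theorem 8 concerns the positivity of a Wigner distribution in the sense of Schwonnek and Werner (2020). Its first step adapts the superconvergence argument of Bercovici and Voiculescu (1995).

Section 2 treats univariate data, Section 3 gives an example, and Section 4 considers higher dimensions and weighted likelihoods. All the results are deterministic statements about finite samples. The proofs are in the Appendix.

## 2 The equivalent distribution and its phi-divergence test statistics

Let $P_1$ and $P_2$ be the empirical distributions of the $-x_i$ and of the $y_j$, and let $Z_i\sim P_i$.

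For a compactly supported law $H$ on $\mathbb R$, let $G_H(z)=\int(z-t)^{-1}dH(t)$, and let $K_H$ be the inverse of $G_H$ near infinity. The *$R$-transform* is
$$R_H(g)=K_H(g)-\frac1g=\sum_{j\ge1}\kappa_jg^{j-1}.$$
The *free cumulants* $\kappa_j$ and the moments determine one another polynomially. The first is the mean, and in terms of central moments $\kappa_2=m_2$, $\kappa_3=m_3$ and $\kappa_4=m_4-2m_2^2$.

If $b$ is the right endpoint of the support, then $K_H$ extends analytically to a decreasing bijection from $(0,g_H)$ onto $(b,\infty)$, where $g_H=G_H(b+)$. If $b$ is an atom, then $g_H=\infty$. The same holds at the left endpoint. We use the following published facts, for compactly supported probability laws.

**(F1)** There is a compactly supported probability law $P\boxplus Q$ with $R$-transform $R_P+R_Q$ (Voiculescu, 1986). For real $t\ge1$ there is one, $P^{\boxplus t}$, with $R$-transform $tR_P$ (Nica and Speicher, 1996). Hence for $0<\tau\le1$ the dilation of $P^{\boxplus1/\tau}$ by $\tau$, denoted $P^{[\tau]}$, has $R$-transform $R_P(\tau g)$.

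**(F2)** If $H=P\boxplus Q$ or $H=P^{\boxplus t}$, then $G_H=G_P\circ\omega$ for an analytic self-map $\omega$ of the upper half-plane with $\omega(z)/z\to1$ at infinity (Biane, 1998; Belinschi and Bercovici, 2004).

The first lemma says that the $R$-transform gives the hypothesized mean as a function of the Lagrange multiplier.

**Lemma 1.** *Let $Z\sim H$ be real, bounded and not constant. For $0<g<g_H$ put $W=1-g(Z-R_H(g))$ and $\beta=1/E[W^{-2}]$. Then $W$ is positive and bounded away from zero, and $E[W^{-1}]=1$. At $\delta=R_H(g)$ the supremum in (3) is attained at $\lambda=-g$, and*
$$L_H'(R_H(g))=g,\qquad g^2R_H'(g)=1-\beta,\qquad g\,\frac{\partial W}{\partial g}=W-\beta.\tag{5}$$
*Moreover, $1-\beta$ is positive and strictly increasing in $g$.*

**Proof.** See Appendix A.1. ∎

**Lemma 2.** *Let $k\ge1$, and suppose that $\Sigma=\mathrm{Cov}(Z_1)/m+\mathrm{Cov}(Z_2)/n$ is nonsingular. The law of a bounded vector $Z$ is equivalent to the samples, with size $s$, if and only if*
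$$\kappa_j(u^TZ)=\Big(\frac sm\Big)^{j-1}\kappa_j(u^TZ_1)+\Big(\frac sn\Big)^{j-1}\kappa_j(u^TZ_2)\qquad(j\ge1,\ u\in\mathbb R^k).\tag{6}$$
*In particular, there is at most one equivalent distribution of each size.*

**Proof.** See Appendix A.2. ∎

For the rest of this section $k=1$ and neither sample is constant. The range of the reduction is governed by the effective sample size lost through reweighting,
$$\Delta(\delta)=N-\frac1{\sum_i\tilde p_i^2}-\frac1{\sum_j\tilde q_j^2}.$$

**Theorem 3.** *(a) For $0<s\le\min(m,n)$, the distribution*
$$H_s=P_1^{[s/m]}\boxplus P_2^{[s/n]}$$
*is equivalent to the samples, with size $s$. For each $s>\min(m,n)$, some samples of sizes $m,n$ have no equivalent distribution of size $s$.*

*(b) For $s\le\min(m,n)$ and every feasible $\delta$,*
$$\ell(\delta)\le 2sL_{H_s}(\delta),\qquad\text{with equality if and only if }\Delta(\delta)\le s.$$
*If $\Delta(\delta)<s$, the supremum defining $L_{H_s}(\delta)$ is attained.*

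**Proof.** See Appendix A.3. ∎

**Remark 4.** Let $e$ be the vector with entries $m\tilde p_i-1$ and $n\tilde q_j-1$. Then $\Delta\le|e|^2$, and
$$\frac\ell2=\sum_r\{e_r-\log(1+e_r)\}=\sum_r\int_0^1\frac{te_r^2}{1+te_r}\,dt\ \ge\ |e|-\log(1+|e|).$$
So $\Delta<s$ whenever $\ell<2\{\sqrt s-\log(1+\sqrt s)\}$. At $s=12$ this bound exceeds $3.93$, while $\chi^2_{1,0.05}=3.84$. Hence, whatever the data, if $m,n\ge12$ the two-sample 95% likelihood interval is exactly the one-sample interval of $H_{\min(m,n)}$.

**Remark 5.** Let $m=n=s\ge3$ and suppose there are no ties. Then $\Delta\to2n-2>s$ at the right end of the feasible interval. By Appendix A.3 this forces $g_{H_s}<\infty$, so the right endpoint of $H_s=P_1\boxplus P_2$ is not an atom, and $H_s$ has infinite support. By uniqueness, *no pairing reproduces the two-sample likelihood*, and no other finitely supported distribution does so with size $n$. The distribution of all $n^2$ differences has the right first three moments, but its fourth central moment is too large by $2\,\mathrm{Var}(Z_1)\mathrm{Var}(Z_2)$.

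Every $T_\phi$ is computed from the same likelihood fit, so we next ask what the reduction does to the whole family.

**Theorem 6.** *Let $s\le\min(m,n)$.*

*(a) If $x\phi''(x)$ is convex on $(0,\infty)$, then*
$$T_\phi(\delta)\le T^{H_s}_\phi(\delta)\qquad\text{whenever }\Delta(\delta)<s.$$
*If it is concave, the inequality is reversed. Under strict convexity or concavity the inequality is strict for $\delta\ne\hat\delta$.*

*(b) Let $\phi\in C^4$. Equality holds for all samples with $m=n=s$, and all $\delta$ with $\Delta(\delta)<s$, if and only if $\phi(x)=a\phi_0(x)+b\phi_1(x)+c(x-1)$ with $a,b\ge0$. In that case $T_\phi$ is a convex combination of $T_0$ and $T_1$.*

**Proof.** See Appendix A.4. ∎

**Remark 7.** Since $x\phi_\gamma''(x)=x^\gamma$, for $\delta\neq\hat\delta$ with $\Delta(\delta)<s$ we have
$$\operatorname{sign}\{T_\gamma^{H_s}(\delta)-T_\gamma(\delta)\}=\operatorname{sign}\{\gamma(\gamma-1)\}.$$
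Of the values $-1,-\frac12,0,\frac23,1,2$ studied by Balakrishnan et al. (2016), only $\frac23$, which they suggest for moderate samples, makes the two-sample statistic the larger. Theorem 6 concerns the distribution that reproduces the likelihood. We do not decide whether a single $T_\phi$ can be reproduced by another distribution depending on $\phi$.

## 3 Numerical Example

Let $m=n=s$ be even, with half of each sample at $1$ and half at $-1$. Then $H_s$ is the arcsine law of $2\cos\Theta$, with $\Theta$ uniform on $(0,\pi)$. With $d=\delta/2$, the numbers $m\tilde p_i$ and $n\tilde q_j$ equal $1\pm d$, and $\Delta=2nd^2/(1+d^2)<s$ for all feasible $\delta$. The one-sample weight $1/W$ is the Poisson kernel $(1-d^2)/(1+d^2-2d\cos\Theta)$. Direct integration gives the following values, in agreement with Remark 7.

| $\gamma$ | $T_\gamma/2n$ | $T_\gamma^{H_s}/2n$ |
|---|---|---|
| $-1$ | $(1+d)\log(1+d)+(1-d)\log(1-d)$ | $-\log(1-d^2)$ |
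| $0$ | $-\log(1-d^2)$ | $-\log(1-d^2)$ |
| $1$ | $d^2/(1-d^2)$ | $d^2/(1-d^2)$ |
| $2$ | $(d^2-d^4/3)/(1-d^2)^2$ | $d^2/(1-d^2)^2$ |

For the vapor pressure data of Balakrishnan et al. (2016), $m=30$ and $n=15$. By Remark 4, the 95% likelihood interval, reported there as $(0.121,0.718)$, is the one-sample interval of $P_1^{[1/2]}\boxplus P_2$ with size 15.

## 4 Further extensions

### 4.1 Extension to $k$-dimensional observations

By (6), every one-dimensional projection of an equivalent distribution must be the free convolution associated with the projected data. Whether these laws fit together into a probability distribution depends on the dimension.

Assume that $\Sigma$ is nonsingular. Let $M$ be the least constant such that $|u^T(Z_i-EZ_i)|\le M\,\mathrm{sd}(u^TZ_i)$ for all $u$ and $i=1,2$. This is the largest Mahalanobis distance of an observation from its sample mean.

**Theorem 8.** *(a) If $k\le3$, there is $c(M)>0$, depending only on $M$, such that an equivalent distribution exists for every size $s\le c(M)\min(m,n)$.*

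*(b) If $k\ge4$, $m,n\ge3$ and $N\ge k+2$, there is a nonempty open set of data that have no equivalent distribution of any size.*

**Proof.** See Appendix A.5. ∎

We have not determined the largest admissible size in (a) for $k=2,3$.

### 4.2 Extension to the weighted empirical likelihood

Fu et al. (2009) maximize $\frac1{2m}\sum\log p_i+\frac1{2n}\sum\log q_j$. In the proofs of the identity and of the inequalities above, $m$ and $n$ enter only as positive coefficients of $L_{P_1}$ and $L_{P_2}$, so both may be replaced by $\frac12$. The weighted likelihood is therefore the one-sample likelihood of $P_1\boxplus P_2$, with $s=\frac12$, whatever the sample sizes. The comparison in Theorem 6(a) holds for the weighted phi-divergence statistics. The condition $\Delta<s$ becomes $(m\sum\tilde p_i^2)^{-1}+(n\sum\tilde q_j^2)^{-1}>1$, evaluated at the weighted fit.

## Appendix

### A.1 Proof of Lemma 1

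Write $K=K_H(g)$ and $R=R_H(g)$. Then $W=g(K-Z)\ge g(K-b)>0$ and $EW^{-1}=G_H(K)/g=1$. Hence $E[(Z-R)/W]=0$. This is the first-order condition at $\lambda=-g$ for the concave problem (3), so $L_H(R)=E\log W$.

Next, $K'=1/G_H'(K)=-\beta/g^2$, which gives the second identity in (5). The third follows from $g\,\partial_gW=W-1+g^2R'$. By Jensen's inequality $\beta<1$, so $R'>0$. Then $\partial_gE\log W=(1-\beta)/g=gR'$ gives the first identity.

Finally, with $a_j(z)=E(z-Z)^{-j}$ we have $1/\beta=a_2/a_1^2$ at $z=K$. Its derivative in $z$ is $2(a_2^2-a_1a_3)/a_1^3$, which is negative by Cauchy–Schwarz. Since $K$ decreases in $g$, so does $\beta$. ∎

### A.2 Proof of Lemma 2

Optimizing over a scale factor shows that
$$L_H(\delta)=\sup_a\{E\log a(Z)-a(\delta)+1\},$$
over affine functions $a$ that are positive on the support. So $L_H$ is closed and convex. We claim that for small $\theta$ its convex conjugate is
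$$L_H^*(\theta)=\int_0^1R_{\theta^TZ}(g)\,dg=\sum_{j\ge1}\frac{\kappa_j(\theta^TZ)}j.\tag{7}$$

Restricting $\lambda$ to multiples of $\theta$ gives $L_H(\delta)\ge L_{\theta^TZ}(\theta^T\delta)$. By (5), the function $d-L_{\theta^TZ}(d)$ is maximized at $d_0=R_{\theta^TZ}(1)$, and its maximum is the integral in (7). This is also true if $\theta^TZ$ is constant. Hence $L_H^*(\theta)$ is at most that integral.

For the reverse inequality put $W=1-\theta^TZ+d_0$ and $\delta=E[Z/W]$. Then $\theta^T\delta=d_0$ and $E[(Z-\delta)/W]=0$. So $\lambda=-\theta$ is optimal in (3), and $L_H(\delta)=L_{\theta^TZ}(d_0)$. This proves (7).

By Lagrange duality in each sample,
$$\tfrac12\ell(\delta)=\min_{d_1+d_2=\delta}\{mL_{P_1}(d_1)+nL_{P_2}(d_2)\}.$$
Its conjugate is $\Lambda(\theta)=mL_{P_1}^*(\theta/m)+nL^*_{P_2}(\theta/n)$. By (7), $\Lambda$ is analytic near $0$, with gradient $\hat\delta$ and Hessian $\Sigma$ at $0$. Thus $\nabla\Lambda$ is a local diffeomorphism.

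If a closed convex function has conjugate $\Lambda$ near $0$, its value at $\nabla\Lambda(\theta)$ is $\theta^T\nabla\Lambda(\theta)-\Lambda(\theta)$, so it equals $\ell/2$ near $\hat\delta$. The converse holds because a local maximum of a concave function is global. Equivalence therefore means that $sL_H^*(\theta/s)=\Lambda(\theta)$ near $0$, which is (6). These equations fix all the moments of $Z$, and uniqueness follows. ∎

### A.3 Proof of Theorem 3

**(a)** By (F1), $H_s$ satisfies (6). For the second assertion, suppose without loss of generality that $\tau=s/n>1$. Every bounded law satisfies Pearson's inequality
$$\kappa_2\kappa_4-\kappa_3^2+\kappa_2^3=m_2m_4-m_3^2-m_2^3\ge0,$$
with equality for two-point laws. Let the $y_j$ take exactly two values, and let the $x_i$ be equal. The cumulants prescribed by (6) make the left side $\tau^3(1-\tau)\mathrm{Var}(Z_2)^3<0$. It stays negative when the data are slightly perturbed.

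**(b)** Both sides vanish at $\hat\delta$, and by reflection it suffices to take $\delta>\hat\delta$. Put $H=H_s$, $t_1=m/s$ and $t_2=n/s$. For $g>0$, let $W_i,\beta_i$ be given by Lemma 1 for $P_i$ at $g/t_i$, and put
$$R(g)=R_{P_1}(g/t_1)+R_{P_2}(g/t_2),\qquad K(g)=R(g)+1/g.$$
The function $R$ increases from $\hat\delta$ to $\max y_j-\min x_i$. The weights $1/(mW_1)$ and $1/(nW_2)$ satisfy the constraints and (1) at $\delta=R(g)$, with $m\lambda_1=-n\lambda_2=sg$. So (5) gives
$$\ell'(R(g))=2sg,\qquad \frac{\Delta(R(g))}s=\sum_it_i(1-\beta_i)=g^2R'(g)=1+g^2K'(g).\tag{8}$$
The second quantity is strictly increasing in $g$. Let $g^*$ be the point where it equals $1$, with $g^*=\infty$ if there is none. Then $K'<0$ before $g^*$ and $K'>0$ after it.

We show that $g_H=g^*$. By analytic continuation $K_H=K$ on $(0,g_H)$, so $g_H\le g^*$. Suppose $g_H<g^*$. Then $K(g_H)=b$ and $K'(g_H)\ne0$. The local inverse of $K$ continues $G_H$ analytically to a disc about $b$, with real values on the real axis. By Stieltjes inversion $H$ has no mass near $b$, a contradiction.

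Lemma 1 and (8) now give $2sL_H'=\ell'$, and attainment of the supremum, at $\delta=R(g)$ for all $g<g^*$. Integration and continuity give $2sL_H=\ell$ wherever $\Delta\le s$.

It remains to consider $\delta=R(g)$ with $g>g^*$. If $\delta\ge b$, then $L_H(\delta)=\infty$. Otherwise, only negative $\lambda$ matter in (3), by Jensen's inequality, and we write $\lambda=-1/(\zeta-\delta)$ with $\zeta>b$. The objective is $E\log(\zeta-Z)-\log(\zeta-\delta)$. It decreases in $\zeta$, because $\zeta-1/G_H(\zeta)<R(g^*)<\delta$. Hence $L_H(\delta)=E\log(b-Z)-\log(b-\delta)$. Since $K(g)>K(g^*)=b$,
$$L_H'(\delta)=\frac1{b-\delta}>\frac1{K(g)-\delta}=g=\frac{\ell'(\delta)}{2s}.$$
Integrating from $R(g^*)$ gives the strict inequality. ∎

### A.4 Proof of Theorem 6

**(a)** We keep the notation of A.3, with $\delta=R(g)$ and $0<g<g^*$. Let $W,\beta$ be given by Lemma 1 for $H$ at $g$. Then
$$T^H_\phi(\delta)-T_\phi(\delta)=\frac{2s}{\phi''(1)}\,\Gamma(g),\qquad \Gamma(g)=Ef(W)-\sum_it_iEf(W_i).$$
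We have $\Gamma(0+)=0$ and, by (5),
$$g\Gamma'(g)=E[(W-\beta)f'(W)]-\sum_it_iE[(W_i-\beta_i)f'(W_i)].\tag{9}$$
We fix $g$ and determine the sign of (9).

*Step 1: two Markov kernels.* If $\nu_i$ is the law of $W_i-1$, comparing $R$-transforms shows that $W-1$ has law $\nu_1^{\boxplus t_1}\boxplus\nu_2^{\boxplus t_2}$. Write $G=G_W$. By (F2), applied twice, $G=G_{W_i}\circ\omega_i$. Near infinity $\omega_i=K_{W_i}\circ G$, so additivity of $R$-transforms reads
$$\zeta-1-\frac1{G(\zeta)}=\sum_it_i\Big\{\omega_i(\zeta)-1-\frac1{G(\zeta)}\Big\}.\tag{10}$$

Let $J$ and $J_i$ be the convex hulls of the supports of $W$ and $W_i$. They are compact subintervals of $(0,\infty)$. Both endpoints of $J_i$ are atoms, so $K_{W_i}$ is analytic on $\mathbb R\setminus\{0\}$, with values in $\mathbb R\setminus J_i$. Thus $K_{W_i}\circ G$ continues $\omega_i$ across $\mathbb R\setminus J$, with values in $\mathbb R\setminus J_i$. Also $\omega_i(0)=0$, because $G(0)=G_{W_i}(0)=-1$.

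For $x\in J_i$, the function $1/(\omega_i-x)$ maps the upper half-plane into the lower one, and behaves like $1/\zeta$ at infinity. Hence
$$\frac1{\omega_i(\zeta)-x}=\int\frac{Q_i(x,dz)}{\zeta-z}\tag{11}$$
for a probability measure $Q_i(x,\cdot)$, as in Biane (1998). By the preceding paragraph it is supported in $J$.

By (8), $1-\beta=\sum t_i(1-\beta_i)$. Adding this to (10) and multiplying by $G$ gives
$$E\frac{W-\beta}{\zeta-W}=\sum_it_i\,E\frac{W_i-\beta_i}{\omega_i(\zeta)-W_i}.$$
A finite signed measure is determined by its Cauchy transform, so
$$E[(W-\beta)f'(W)]=\sum_it_iE\Big[(W_i-\beta_i)\int f'(z)\,Q_i(W_i,dz)\Big].\tag{12}$$

*Step 2: a change of measure.* Put $\widetilde Q_i(x,dz)=(x/z)\,Q_i(x,dz)$. Setting $\zeta=0$ in (11) shows that this is a probability measure. Its mean is $x$, and
$$\int\frac{\zeta}{\zeta-z}\,\widetilde Q_i(x,dz)=\frac{\omega_i(\zeta)}{\omega_i(\zeta)-x}.$$
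For $q\in C^1(J)$, put $h(z)=z^2q(z)$ and $h[z,z']=\int_0^1h'((1-v)z+vz')\,dv$. We claim that on $J_i$
$$\frac d{dx}\Big\{x^2\int q(z)\,Q_i(x,dz)\Big\}=\iint h[z,z']\,\widetilde Q_i(x,dz)\,\widetilde Q_i(x,dz').\tag{13}$$
For $q(z)=1/(\zeta-z)$ we have $h[z,z']=\zeta^2/\{(\zeta-z)(\zeta-z')\}-1$, and both sides equal $\omega_i^2/(\omega_i-x)^2-1$. Expansion at $\zeta=\infty$ gives (13) for polynomials. Approximation in $C^1(J)$ gives it in general.

*Step 3: the sign.* Take $q=f'$. Then $h(z)=z\phi'(z)-\phi(z)$, so $h'(z)=z\phi''(z)$. If this function is convex, Jensen's inequality shows that the right side of (13) is at least $h'(x)$. Hence
$$A_i(x)=x^2\Big\{\int f'(z)\,Q_i(x,dz)-f'(x)\Big\}$$
is nondecreasing on $J_i$. Now $E[(W_i-\beta_i)/W_i^2]=0$ and $\beta_i\in J_i$. So (9) and (12) yield
$$g\Gamma'(g)=\sum_it_i\,E\,\frac{(W_i-\beta_i)\{A_i(W_i)-A_i(\beta_i)\}}{W_i^2}\ \ge\ 0.$$
In the concave case the inequalities reverse.

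For strictness, note that $\mathrm{Var}(W)>\mathrm{Var}(W_i)$. So $\omega_i$ is not a translation, and no $Q_i(x,\cdot)$ is a point mass. Under strict convexity or concavity, $A_i$ is then strictly monotone, and $W_i$ is not constant.

**(b)** Sufficiency follows from (a), because $x\phi''(x)=a+bx$.

For necessity, let $W_1,W_2$ be nonconstant and uniform on lists of $n$ positive numbers, with $EW_i^{-1}=1$. They arise from the data $Z_i=1-W_i$ at $g=1$. Fix $W_1$ and take $W_2=1/(1+\varepsilon\xi)$, where $E\xi=0$ and $E\xi^2=1$. By (8), $\Delta<n$ for small $\varepsilon$.

The law of $W$ is that of $A+V$, where $A,V$ are free self-adjoint operators with the laws of $W_1$ and $W_2-1$ under a trace $\tau$ (Nica and Speicher, 2006). Let $e_x$ be the spectral projections of $A$. Taylor's formula for traces gives
$$\tau f(A+V)=\tau f(A)+\tau(f'(A)V)+\tfrac12\sum_{x,x'}f'[x,x']\,\tau(e_xVe_{x'}V)+O(\varepsilon^3).$$
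The remainder bound follows by Fourier inversion, since near the spectrum $f$ agrees with a compactly supported $C^4$ function.

Both $\tau(V)$ and $\mathrm{Var}(V)$ equal $\varepsilon^2+O(\varepsilon^3)$. By freeness, $\tau(f'(A)V)=\tau(f'(A))\tau(V)$ and
$$\tau(e_xVe_{x'}V)=\tau(e_x)\tau(e_{x'})\mathrm{Var}(V)+\tau(e_xe_{x'})\tau(V)^2.$$
Put $\Psi(x,x')=f'[x,x']+f'(x)+f'(x')$. The terms of order $\varepsilon^2$ in $Ef(W)=Ef(W_1)+Ef(W_2)$ give
$$E\Psi(W_1,W_1')=\Psi(1,1),$$
where $W_1'$ is an independent copy of $W_1$.

Fix a positive $x\neq1$. For large $n$, let $W_1=x$ with probability $1/n$, and $W_1=(n-1)/(n-1/x)$ otherwise. The terms of order $1/n$ give
$$\Psi(x,1)=\Psi(1,1)+\partial_1\Psi(1,1)\,(1-1/x).$$
But $\Psi(x,1)=f'(1)+\{xf'(x)-f'(1)\}/(x-1)$. Hence $x^2f'(x)$ is a polynomial of degree at most two, and its derivative $x\phi''(x)$ has the form $a+bx$. Convexity of $\phi$ forces $a,b\ge0$. ∎

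### A.5 Proof of Theorem 8

**(a)** The equations (6) make sense for any finitely supported $Z_1,Z_2$, and their solvability passes to projections. By appending independent random signs to $Z_2$ and zeros to $Z_1$, we may assume $k=3$. This replaces $M$ by at most $(M^2+2)^{1/2}$. After centring and a linear map, $EZ_i=0$ and $\Sigma=I$, so that $|Z_1|\le M\sqrt m$ and $|Z_2|\le M\sqrt n$. Put $\varepsilon^2=s/\min(m,n)$. The constants below depend only on $M$, and $\varepsilon$ is small.

For $u\in S^2$, let $H_u$ be the free convolution of Theorem 3(a) for the data projected on $u$, dilated by $s^{-1/2}$. By Lemma 2, it suffices to find a compactly supported probability law on $\mathbb R^3$ whose projections are the $H_u$.

The $R$-transform of $H_u$ is $g+e(u,g)$, where
$$e(u,g)=\sum_{j\ge3}\Big\{\Big(\frac sm\Big)^{j/2-1}\kappa_j\Big(\frac{u^TZ_1}{\sqrt m}\Big)+\Big(\frac sn\Big)^{j/2-1}\kappa_j\Big(\frac{u^TZ_2}{\sqrt n}\Big)\Big\}g^{j-1}.$$
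The moment–cumulant formula gives $|\kappa_j(X)|\le(16\|X\|_\infty)^j$, also for complex $X$ (Nica and Speicher, 2006). So $e$ is analytic and $O(\varepsilon)$ for complex $|u|<2$, $|g|<5$. It is real for real arguments.

*Step 1: each $H_u$ has a density that is concave on its support.* Let $K(g)=1/g+g+e(u,g)$. For $0<|g|\le4$,
$$\operatorname{Im}K(g)=\operatorname{Im}g\,\{1-|g|^{-2}+O(\varepsilon)\}.\tag{14}$$
Let $G=G_{H_u}$. The identity $K(G(z))=z$ holds on the unbounded component of $\{\operatorname{Im}z>0,\ |G(z)|<2\}$. At a boundary point of this component in the upper half-plane we would have $|G|=2$ and $\operatorname{Im}G<0$, and (14) would give $\operatorname{Im}z<0$. So the component is the whole half-plane.

Hence $H_u$ has the bounded density $\rho_u(t)=|\operatorname{Im}G(t+i0)|/\pi$, and $G(t+i0)$ solves $K(g)=t$ for almost every $t$. By (14), a nonreal solution has $|g|=1+O(\varepsilon)$, which forces $|t|<5/2$.

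For complex $|t|<3$, Rouché's theorem shows that $1-tg+g^2+ge(u,g)$ has exactly two zeros $g_\pm$ in $|g|<4$. Their symmetric functions are contour integrals, so
$$D(u,t):=-(g_+-g_-)^2=4-t^2+O(\varepsilon)$$
is analytic in $(u,t)$. By Cauchy's estimates, $D(u,\cdot)$ is strictly concave on $[-5/2,5/2]$ and has two simple zeros $a(u)<b(u)$ there. They are smooth in $u$, and $b$ is close to $2$ in $C^2(S^2)$. Therefore
$$\rho_u(t)=\frac1{2\pi}\sqrt{D(u,t)}\quad\text{on }[a(u),b(u)],$$
and $\rho_u=0$ elsewhere. This is concave on its support. Also $\rho_{-u}(t)=\rho_u(-t)$, so $a(u)=-b(-u)$.

*Step 2: Radon inversion.* We use the following result (Helgason, 1999, Chapter I, §§2–3). Let $\varphi(u,t)=\varphi(-u,-t)$ be smooth and compactly supported on $S^2\times\mathbb R$. Suppose that each $\int t^j\varphi(u,t)\,dt$ is the restriction of a homogeneous polynomial of degree $j$ in $u$. Then $\varphi$ is the Radon transform of the smooth compactly supported function
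$$F(x)=-\frac1{8\pi^2}\int_{S^2}\partial_t^2\varphi(u,u^Tx)\,du.\tag{15}$$
If $\varphi$ vanishes on all planes that miss a compact convex set, then $F$ vanishes outside that set.

Let $\psi_\eta=\eta^{-1}\psi(\cdot/\eta)$, where $\psi$ is a smooth even probability density supported in $[-1,1]$, and take $\varphi(u,\cdot)=\rho_u*\psi_\eta$. An affine change of the integration variable from $[a(u),b(u)]$ to $[0,1]$ shows that $\varphi$ is smooth. The $j$th free cumulant of $H_u$ is a homogeneous polynomial of degree $j$ in $u$, and hence so is its $j$th moment. Since $\psi$ is even and $|u|^2=1$, the same is true for $\varphi$.

For small $\eta$, the function $b+\eta$ is $C^2$-close to $2$. It is therefore the support function of a convex body $B_\eta$ with principal radii of curvature in $[1,3]$. We obtain a function $F_\eta$, supported in $B_\eta$, whose projections are $\rho_u*\psi_\eta$.

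*Step 3: the negative part disappears.* By concavity, $\partial_t^2\varphi\le0$ on $[a(u)+\eta,b(u)-\eta]$. Within $\eta$ of either endpoint, the square-root decay of $\rho_u$ gives $|\partial_t^2\varphi|=O(\eta^{-3/2})$. So (15) yields
$$\int(F_\eta)_-\,dx\le C\eta^{-3/2}\int_{S^2}\operatorname{vol}\{x\in B_\eta:\ u^Tx\ge b(u)-\eta\}\,du.$$
Each set on the right is a cap of height $2\eta$. By the curvature bound its volume is $O(\eta^2)$, so the negative mass is $O(\eta^{1/2})$.

The positive parts have uniformly bounded supports and masses tending to one. Any weak limit of them as $\eta\to0$ is a probability law with projections $H_u$.

**(b)** For a centred bounded vector $Z$ with covariance $S$, average $\kappa_4(u^TZ)$ over a standard normal $u$. The result is
$$\bar\kappa(Z)=3E|Z|^4-2\{(\operatorname{tr}S)^2+2\operatorname{tr}S^2\}.$$
If $S$ is $c$ times an orthogonal projection of rank $r$, then $E|Z|^4\ge(cr)^2$, so
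$$\bar\kappa(Z)\ge c^2r(r-4),\tag{16}$$
with equality when $|Z|$ is constant.

Let $k=4$. Place the $x_i$ at the vertices of a regular $m$-gon in the first coordinate plane, and the $y_j$ at those of a regular $n$-gon in the orthogonal plane. Centre both at the origin, and choose the radii so that $\Sigma=I$. The equality case of (16), with $r=2$, gives $\bar\kappa(Z_1)<0$ and $\bar\kappa(Z_2)<0$.

By (6), an equivalent distribution of any size $s$ would have covariance $sI$ and $\bar\kappa<0$. This contradicts (16) with $r=4$. The two strict inequalities survive a small perturbation of the data followed by restandardization, so the conclusion holds on an open set.

For $k>4$, append any coordinates that make $\Sigma$ nonsingular, which is possible when $N\ge k+2$. By (6), an equivalent distribution would project to one for the first four coordinates, and none exists. ∎
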